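# LOWER BOUNDS FOR RESTARTED KRYLOV SUBSPACE ITERATIONS WITH ARBITRARY RESTART SCHEDULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarted Krylov subspace iterations approximate the smallest eigenvalue of a symmetric and positive definite matrix pair with limited storage. A sharp Ritz value estimate for a single step was proved by Zhou and Neymeyr in [Electron. Trans. Numer. Anal., 46 (2017), pp. 424–446]. We ask how much can be gained over many steps if the subspace dimension, at most $K$, may be chosen anew at each restart. We assume exact arithmetic, restarts from one Ritz vector, and a Rayleigh quotient between the first two eigenvalues. First, for any prescribed number of steps, we construct a Cantor-like spectrum and one initial vector for which all restart schedules attain the product of the sharp factors, up to an arbitrarily small relative error. Second, we consider spectra with relative gap at least $1/\kappa$ in which all but at most $p$ of the unwanted eigenvalues keep a fixed relative distance from the wanted one. For fixed $K\ge p\log_2(2p)$ and $\kappa\to\infty$, the best schedule needs $\kappa^{\Theta(p/K)}$ steps in the worst case to halve the error. The lower bound holds even for schedules chosen with full knowledge of the problem. Each constant dimension needs order $\kappa$ steps in the worst case.

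**Key words.** Krylov subspace, restart length, Rayleigh quotient, clustered eigenvalues, orthogonal polynomials, Walsh functions.

**AMS subject classifications.** 65F15, 65Y20, 42C05

## 1. Introduction

Let $A$ and $M$ be symmetric and positive definite matrices. The smallest eigenvalue of $(A,M)$ can be computed by minimizing the Rayleigh quotient $\rho(u)=(u,Au)/(u,Mu)$ over a Krylov subspace of $A^{-1}M$ and restarting from the minimizer. The substitutions $y=A^{1/2}u$ and $H=A^{-1/2}MA^{-1/2}$ turn this method into

$$y_{t+1}\leftarrow \mathrm{RR}_{\max}\big(\operatorname{span}\{y_t,Hy_t,\dots,H^{k_t-1}y_t\}\big),\qquad t=0,1,\dots, \tag{1.1}$$

where $\mathrm{RR}_{\max}$ returns a Ritz vector for the largest Ritz value of $H$. Limited storage requires $2\le k_t\le K$, but it does not require $k_t$ to be constant. We call any such sequence $(k_t)$ a *schedule*.

### 1.1. The sharp estimate and restart schedules

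Let $\mu_1>\dots>\mu_m$ be the distinct eigenvalues of $H$, and let $\mu(\cdot)$ be its Rayleigh quotient. Throughout, we assume exact arithmetic and $\mu(y_0)\in(\mu_2,\mu_1)$. The error is measured by

$$\Delta_t=\frac{\mu_1-\mu(y_t)}{\mu(y_t)-\mu_2}.$$

For $k_t<m$, Zhou and Neymeyr [16, Lemma 3.2] proved that

$$\Delta_{t+1}\le\sigma_{k_t}^2\,\Delta_t,\qquad \sigma_k:=\Big(\min_J p_J(\mu_1)\Big)^{-1}. \tag{1.2}$$

Here $J$ runs through the sets of $k$ eigenvalues from $\{\mu_2,\dots,\mu_m\}$ that contain $\mu_2$ and $\mu_m$. The polynomial $p_J$ has degree $k-1$ and takes the values $1,-1,1,\dots$ on $J$, beginning at $\mu_2$. For $k=2$ see [12]. The estimate is sharp for one step and improves Knyazev's Chebyshev estimate [10].

The extremal initial vector for (1.2) depends on $k$. One might therefore hope that changing the dimension always beats the product of the factors $\sigma_{k_t}^2$. Theorem 3.2 shows that it does not: on suitable spectra, one vector is nearly extremal for all schedules of a prescribed length.

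Our main result measures what the best schedule can achieve. We set

$$x_j=\frac{\mu_1-\mu_j}{\mu_1-\mu_m},\qquad g=x_2,$$

and fix $\theta\in(0,1)$. Let $\mathcal C(p,\kappa)$ be the class of all $H$, of any order, for which $g\ge1/\kappa$ and at most $p$ of the numbers $x_2,\dots,x_m$ are smaller than $\theta$. Discretized elliptic operators with a cluster of smallest eigenvalues are of this type; see Section 3.5. Let $N(K,p,\kappa)$ be the smallest $\ell$ such that, for each $H\in\mathcal C(p,\kappa)$ and each $y_0$, some schedule achieves $\Delta_\ell\le\Delta_0/2$. The schedule may depend on $H$ and $y_0$.

**THEOREM 1.1.** *Let $p\ge1$, $K\ge2$, and $K\ge p\log_2(2p)$. There are $c,C>0$, depending only on $K,p,\theta$, such that for all $\kappa\ge2$*

$$c\,\kappa^{\,p/(37K)}\;\le\;N(K,p,\kappa)\;\le\;C\,\kappa^{\,13p/K}\log^2\kappa . \tag{1.3}$$

On the same class, each constant dimension needs order $\kappa$ steps in the worst case; see Remark 2.3. The unrestarted Lanczos method needs only $O(p\log\kappa)$ steps, by the usual argument for outlying eigenvalues [3]. Thus, for large $K$, varying the dimension lowers the exponent of $\kappa$ from $1$ to order $p/K$. No adaptive or randomized rule achieves an exponent of smaller order.

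### 1.2. Relation to the analyses by Akaike and Forsythe

Akaike [1] and Forsythe [8] described restarted gradient methods of constant dimension by a transformation of probability measures. Zhuk [17] treated the eigenvalue problem, and the resulting two-cycles are the subject of the recent papers [6, 7]. We use this transformation with a varying degree.

Varying and random restart lengths were proposed for GMRES on experimental and heuristic grounds in [4, 11]. Vecharynski and Langou [15] realize arbitrary decreasing convergence curves for a prescribed schedule. Their matrix is in general nonsymmetric, depends on the schedule, and has an order exceeding the total number of inner steps. Our matrices are diagonal, have order at most $p+2K$, and are slow for all schedules at once. We know of no earlier lower bound for all schedules other than those inherited from the unrestarted Krylov subspace. Block methods [14] are not covered by our bounds.

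Orthogonal polynomials on Cantor sets generated by quadratic maps are classical [5], and products of the iterated quadratics are used to study them in [2]. The additional observation here is that, on a thin Cantor set, every restart step acts to first order as an isometry on perturbations of the uniform measure.

The upper bound follows the idea of Forsythe and Motzkin [9] to finish a run of steepest descent with a step in a larger subspace. It also uses Akaike's monotonicity of the variance and a drift estimate of the kind in [7, Lemma 2.1].

### 1.3. Overview of the paper

Section 2 expresses (1.1) in terms of measures. Sections 3.1 and 3.2 introduce the Cantor spectra and prove the simultaneous sharpness of (1.2). The lower and upper bounds in (1.3) are proved in Sections 3.3 and 3.4. Section 3.5 returns to the pair $(A,M)$.

The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $K,p,\theta$, or on $n$ in Sections 3.1 and 3.2.

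## 2. Auxiliary arguments on Krylov subspaces

Let $X=(\mu_1I-H)/(\mu_1-\mu_m)$. Its spectrum lies in $\{0\}\cup[g,1]$. If $\varepsilon_t$ is the Rayleigh quotient of $y_t$ with respect to $X$, then $\Delta_t=\varepsilon_t/(g-\varepsilon_t)$, and both sequences are nonincreasing. Since $\varepsilon_t<g$, the vector $y_t$ has a nonzero component in $\ker X$. We scale this component to length one and denote the spectral measure of $y_t$ by $\omega_t$. The definition of $\varepsilon_t$ then reads

$$\int_{x>0}(x-\varepsilon_t)\,d\omega_t=\varepsilon_t. \tag{2.1}$$

**LEMMA 2.1.** *Let $\varepsilon_{t+1}>0$ and $s=k_t-1$.*

*(a) Up to sign, $y_{t+1}=q_t(X)y_t$, where $q_t$ has degree $s$, satisfies $q_t(0)=1$, and has its zeros in $[g,1]$.*

*(b) The polynomial $q_t$ is orthogonal to all polynomials of lower degree with respect to the nonnegative measure $m_t=(x-\varepsilon_t)(x-\varepsilon_{t+1})\,\omega_t$. The total mass of $m_t$ lies in $[g\varepsilon_t,\varepsilon_t]$.*

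*(c) If $\deg q\le s$, $q(0)=1$, and $\int_{x>0}(x-\varepsilon_t)q^2\,d\omega_t\le\varepsilon_t/2$, then $\Delta_{t+1}\le\Delta_t/2$.*

*Proof.* An invariant Krylov subspace would contain the kernel component of $y_t$ and give $\varepsilon_{t+1}=0$. Hence the subspace has dimension $s+1$, and its Ritz values are the simple zeros of the orthogonal polynomial of degree $s+1$ for $\omega_t$. On the invariant subspace generated by $y_t$, zero is a simple eigenvalue of $X$. So all Ritz values except $\varepsilon_{t+1}$ lie in $[g,1]$. Writing the orthogonal polynomial as a multiple of $(x-\varepsilon_{t+1})q_t$ gives (a).

Testing this polynomial with $(x-\varepsilon_t)x^j$, $j<s$, gives the orthogonality in (b). The mass of $m_t$ equals $\varepsilon_t^2+\int_{x>0}(x-\varepsilon_t)^2d\omega_t$, and (2.1) yields its bounds.

For (c), consider a vector with a unit kernel component and spectral measure $\omega$. Its Rayleigh quotient is at most $gb/(1+b)$, which means an error of at most $b$, exactly if

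$$\int_{x>0}\big(x+b(x-g)\big)\,d\omega\le gb .$$

For $b=\Delta_t/2$ the integrand is at most $(1+\Delta_t)(x-\varepsilon_t)$. Since $(1+\Delta_t)\varepsilon_t=g\Delta_t$, the vector $q(X)y_t$ satisfies this condition. □

Our examples are built in the limit $\varepsilon_0\to0$. Let $F\subset\mathbb R$ be a finite set with at least $K$ points, and let $\nu$ be a probability measure with support $F$. For $s<K$, let $\pi$ be its monic orthogonal polynomial of degree $s$, and put

$$T_s\nu=\pi^2\nu\Big/\int\pi^2d\nu .$$

This transformation commutes with affine changes of the variable. A schedule generates the measures $\nu_{t+1}=T_{k_t-1}\nu_t$.

**LEMMA 2.2.** *Let $\ell\ge1$, and suppose that $\nu_0,\dots,\nu_\ell$ have support $F$ for every schedule. Given $g\in(0,1)$, apply an increasing affine map so that $\min F=g$ and $\max F=1$. Set*

$$X=\operatorname{diag}\big(0,(x)_{x\in F}\big),\qquad H=I-\tfrac34X,\qquad y_0=\Big(1,\big(\tau\sqrt{\nu_0(x)}/x\big)_{x\in F}\Big)^T .$$

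*(a) Let $\pi_t$ be the polynomial that takes $\nu_t$ to $\nu_{t+1}$, and let $Q=\prod_{t<\ell}\pi_t/\pi_t(0)$. Then*

$$\lim_{\tau\to0}\frac{\Delta_\ell}{\Delta_0}=\frac{\sum_{x\in F}Q(x)^2\nu_0(x)/x}{\sum_{x\in F}\nu_0(x)/x}. \tag{2.2}$$

*(b) Write $x_*=\min F$ and $D=\max F-x_*$. Suppose that some $B\ge1$ satisfies, for all schedules and all $t\le\ell$,*

$$\max_{x\ne x_*}\frac{D}{x-x_*}\le B,\qquad \sum_{x\ne x_*}\frac{D\,\nu_t(x)}{x-x_*}\le B\,\nu_t(x_*). \tag{2.3}$$

*If $40BK\ell g\le1$ and $\tau>0$ is small enough, then $\Delta_\ell>\Delta_0/2$ for every schedule.*

*Proof.* Write $y_t=(1,\tau z_t)$. Assume inductively that $z_t$ converges as $\tau\to0$ and that the limit of $x^2z_t(x)^2$ is a positive multiple of $\nu_t(x)$. For small $\tau$, the vector $y_t$ then has more than $K$ nonzero components. No polynomial of degree less than $K$ maps it to a nonzero kernel vector, so Lemma 2.1 applies.

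Since $\varepsilon_t$ and $\varepsilon_{t+1}$ are at most of order $\tau^2$, the measure $m_t/\tau^2$ tends to a positive multiple of $\nu_t$. Thus $q_t\to\pi_t/\pi_t(0)$, which continues the induction. Formula (2.2) follows from $\varepsilon_t/\tau^2\to\lim\sum_x xz_t(x)^2$.

For (b), let $\xi>x_*$ be the smallest zero of $\pi_t$. Orthogonality to $\pi_t/(x-\xi)$ gives $\sum_x\nu_{t+1}(x)/(x-\xi)=0$. If $\xi-x_*\le D/(2B)$, then (2.3) implies

$$\frac{\nu_{t+1}(x_*)}{\xi-x_*}\le2\sum_{x\ne x_*}\frac{\nu_{t+1}(x)}{x-x_*}\le\frac{2B}{D}\,\nu_{t+1}(x_*).$$

So in every case $\xi\ge D/(2B)\ge1/(4B)$. Therefore $Q(g)\ge1-4BK\ell g$. By (2.3), the point $g$ contributes at least the fraction $1-2Bg$ to the denominator of (2.2). The limit is thus at least $1-10BK\ell g\ge3/4$. There are finitely many schedules of length $\ell$, so one $\tau$ serves for all of them. □

**REMARK 2.3.** For a constant dimension $k$, let $F$ consist of $g=1/\kappa$ and $k-1$ fixed points of $[\theta,1]$, including $1$. Let $\nu_0(x)$ be proportional to $1/|\Omega'(x)|$, where $\Omega$ is the monic polynomial with zero set $F$. The orthogonal polynomial of degree $k-1$ takes alternating values of equal modulus on $F$. Hence $T_{k-1}\nu_0=\nu_0$; this is one of Forsythe's cycles [8]. The limit (2.2) equals $\sigma_k^{2\ell}$, and $\sigma_k=1-O(1/\kappa)$. So order $\kappa$ steps are needed already in $\mathcal C(1,\kappa)$. Conversely, $O(\kappa)$ steps suffice for any schedule, because $\sigma_2=(1-g)/(1+g)$.

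## 3. Estimates for arbitrary restart schedules

We look for a measure that is almost fixed by all transformations $T_s$ at once. It must also be stable, since a perturbation that grew geometrically under some schedule would leave only a logarithmic lower bound.

### 3.1. An auxiliary estimate on Cantor spectra

For a small $\eta>0$ we define

$$b_i=\eta^{2^{i+1}-1},\qquad v_0(x)=x,\qquad v_{i+1}=v_i^2-b_i^2,$$

so that $b_{i+1}=\eta b_i^2$. Let $F_n$ be the zero set of $v_n$. We solve $v_i=\pm(b_i^2+v_{i+1})^{1/2}$ backwards from $v_n=0$. This shows that $F_n$ consists of $2^n$ points in $[-2\eta,2\eta]$, one for each sign pattern of $(v_0,\dots,v_{n-1})$. Moreover,

$$|v_i|=b_i\,(1+O(\eta))\quad\text{on }F_n,\qquad i<n. \tag{3.1}$$

If $v_i$ has different signs at $x,x'\in F_n$, then $|v_i(x)-v_i(x')|\ge b_i$. Also $|v_{j+1}(x)-v_{j+1}(x')|\le3b_j|v_j(x)-v_j(x')|$ and $b_i/(b_0\cdots b_{i-1})=\eta^{i+1}$. Hence

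$$|x-x'|\ge c\,\eta^n\qquad\text{for distinct }x,x'\in F_n. \tag{3.2}$$

For $0\le r<2^n$ with binary digits $r_i$, put

$$V_r=\prod_iv_i^{r_i},\qquad W_r=\operatorname{sign}V_r,\qquad E_r=2r-\sum_ir_i .$$

The polynomial $V_r$ is monic of degree $r$, and (3.1) gives $V_r=\eta^{E_r}W_r(1+O(\eta))$ on $F_n$. The exponents satisfy

$$E_r\le 2r,\qquad 1\le E_r-E_{r-1}\le n\quad(r\ge1). \tag{3.3}$$

The $W_r$ are the Walsh functions. They are orthonormal for the uniform probability measure on $F_n$, whose inner product and norm we denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For example, $F_2$ consists of the points $\pm\eta\sqrt{1\pm\eta}$, and $W_1,W_2,W_3$ have the sign patterns $(-,-,+,+)$, $(+,-,-,+)$, $(-,+,-,+)$.

The weights of a probability measure with support $F_n$ are proportional to $e^f$ for a unique function $f$ of mean zero. We call $f$ the *deviation* of the measure.

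**LEMMA 3.1.** *Let $\nu$ have deviation $f$, let $\eta\le\delta$, and let $\delta$ and $\|f\|$ be sufficiently small. Let $P_r$, $0\le r<2^n$, be the monic orthogonal polynomial of degree $r$ for $\nu$.*

*(a) On $F_n$ it holds that $|P_r|=\eta^{E_r}\big(1+O(\eta+\|f\|)\big)$.*

*(b) If a probability measure is proportional to $(1+O(\delta))P_r^2\nu$, then its deviation $f'$ satisfies*

$$\|f'\|\le\|f\|+C\big(\delta+\|f\|^2\big). \tag{3.4}$$

*Proof.* Write $\eta^{-E_r}P_r=\eta^{-E_r}V_r+\sum_{j<r}\alpha_j\eta^{-E_j}V_j$. The Gram matrix of the functions $\eta^{-E_j}V_j$ in $L^2(\nu)$ has the entries

$$\langle W_i,W_j\rangle+\langle f,W_iW_j\rangle+O(\eta+\|f\|^2).$$

The orthogonality conditions therefore give $\alpha_j=-\langle f,W_rW_j\rangle+O(\eta+\|f\|^2)$. Let $\Pi_r$ be the orthogonal projection onto the span of the orthonormal functions $W_rW_j$, $j<r$. Since $W_r^2=1$, we obtain

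$$P_r=\eta^{E_r}W_r\big(1-\Pi_rf+O(\eta+\|f\|^2)\big)\quad\text{on }F_n.$$

This proves (a). Taking logarithms yields $f'=(I-2\Pi_r)f+O(\delta+\|f\|^2)$. The reflection $I-2\Pi_r$ preserves the norm, which proves (b). □

The coefficient of $\|f\|$ in (3.4) is exactly one for every degree. Starting from $f_0=0$, induction therefore gives, for any sequence of degrees,

$$\|f_t\|\le Ct\delta\qquad\text{for }t\le c\,\delta^{-1/2}, \tag{3.5}$$

because $\|f_t\|^2\le\delta$ in this range.

### 3.2. Simultaneous sharpness for all schedules

**THEOREM 3.2.** *Let $K=2^n$ with $n\ge1$.*

*(a) Let $g,\epsilon\in(0,1)$ and $\ell_0\in\mathbb N$. There are a matrix $H$ of order $K+1$ with relative gap $g$ and a vector $y_0$ such that every schedule satisfies*

$$(1-\epsilon)\prod_{t<\ell}\sigma_{k_t}^2\;\le\;\frac{\Delta_\ell}{\Delta_0}\;\le\;\prod_{t<\ell}\sigma_{k_t}^2\qquad\text{for all }\ell\le\ell_0 .$$

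*(b) For large $\kappa$, there are a matrix $H$ of order $K+1$ with relative gap $1/\kappa$ and a vector $y_0$ for which every schedule needs at least $c\,\kappa^{1/(2n-1)}$ steps to halve the error.*

*Proof.* We apply Lemma 2.2 to the uniform measure on $F_n$. Lemma 3.1 and (3.5), with $\delta=\eta$, verify its support assumption for $\ell\le c\eta^{-1/2}$.

Let $q=\pi_t/\pi_t(0)$. For a set $J$ in (1.2), the number $p_J(\mu_1)$ is the sum of the moduli of the Lagrange basis polynomials at $\mu_1$, that is, at $x=0$. Interpolating $q$ therefore gives $1\le p_J(\mu_1)\max_F|q|$. Thus $\max_F|q|\ge\sigma_{k_t}$. By Lemma 3.1(a) and (3.5),

$$\min_F|q|\ge\big(1-C(t+1)\eta\big)\,\sigma_{k_t}.$$

So the limit (2.2) is at least $(1-C\ell^2\eta)\prod_{t<\ell}\sigma_{k_t}^2$. Choosing first $\eta$ and then $\tau$ small gives the lower bound in (a). The upper bound is (1.2).

For (b), the diameter of $F_n$ is of order $\eta$. By (3.2) and (3.5), condition (2.3) holds with $B=C\eta^{1-n}$. We define $\eta$ by $\kappa=\eta^{1/2-n}$ and apply Lemma 2.2(b) with $\ell=\lfloor c\eta^{-1/2}\rfloor$. □

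A single step of dimension $K+1$ would solve these problems exactly.

### 3.3. A lower bound in terms of the cluster size

In Theorem 3.2, half of the unwanted eigenvalues belong to the cluster. To allow only $p$ of them there, we combine two Cantor sets of different sizes. Put

$$n_0=\lfloor\log_2p\rfloor,\qquad n_1=\lceil\log_2K\rceil,\qquad a=\lceil5K/p\rceil,\qquad \delta=\eta^{1/3},$$

$$F=F^0\cup F^1,\qquad F^0=\eta^aF_{n_0},\qquad F^1=1+F_{n_1}.$$

For $\iota\in\{0,1\}$, the part $F^\iota$ has $M_\iota=2^{n_\iota}$ points, all within $2\eta$ of $\iota$. Note that $2M_0-1\ge p$ and $M_1\ge K$.

We write a probability measure with support $F$ as $\nu=w_0\nu^0+w_1\nu^1$, with probability measures $\nu^\iota$ on $F^\iota$. Let $\phi$ be the larger of the norms of their deviations. The ratio $w_0/w_1$ can change by powers of $\eta$ in a single step. We track it in the form

$$\sqrt{w_0/w_1}=\eta^Re^{\chi},\qquad R\in\mathbb Z\pm\tfrac13,\qquad -\frac K2\le R\le\frac{a+n_0}2 . \tag{3.6}$$

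The offset $1/3$ keeps the contributions of the two parts at different orders of magnitude.

**LEMMA 3.3.** *Let $\nu$ satisfy (3.6) with $|\chi|\le1$, and let $\eta$ and $\phi$ be sufficiently small. For $1\le s<K$, the measure $T_s\nu$ has support $F$ and satisfies (3.6) with parameters $R',\chi'$. Moreover,*

$$\phi'\le\phi+C(\delta+\phi^2),\qquad |\chi'|\le|\chi|+C(\delta+\phi). \tag{3.7}$$

*Proof.* Let $\pi$ be the monic orthogonal polynomial of degree $s$ for $\nu$. We proceed in five steps.

(i) The norms of the orthogonal polynomials of the two parts are separated.

(ii) Their ordering determines $\pi$ on one part.

(iii) On the other part, $\pi$ is also close to a multiple of a single orthogonal polynomial.

(iv) This gives (3.7).

(v) The exponent $R'$ stays in the required interval.

(i) For $r\le M_\iota$, let $P^\iota_r$ be the monic orthogonal polynomial of $\nu^\iota$, where $P^\iota_{M_\iota}$ vanishes on $F^\iota$. For $r>M_\iota$, put $P^\iota_r=(x-\iota)^{r-M_\iota}P^\iota_{M_\iota}$. All their zeros lie within $2\eta$ of $\iota$. So, coefficientwise,

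$$P^\iota_r=(x-\iota)^r+O(\eta). \tag{3.8}$$

In particular, $P^\iota_r=\pm1+O(\eta)$ on the other part, with a constant sign.

We call $h^\iota_r=\big(\int_{F^\iota}(P^\iota_r)^2d\nu\big)^{1/2}$ a *level*. It vanishes for $r\ge M_\iota$. For $r<M_\iota$, let $e^\iota_r$ equal $P^\iota_r/h^\iota_r$ on $F^\iota$ and zero elsewhere. These functions form an orthonormal basis of $L^2(\nu)$. By Lemma 3.1(a), $|e^\iota_r|\asymp w_\iota^{-1/2}$ on $F^\iota$, and the nonzero levels are

$$h^0_r=\sqrt{w_0}\,\eta^{ar+E_r}\big(1+O(\eta+\phi)\big),\qquad h^1_r=\sqrt{w_1}\,\eta^{E_r}\big(1+O(\eta+\phi)\big). \tag{3.9}$$

Call two positive numbers *separated* if one of them is $O(\delta)$ times the other. By (3.3), the nonzero levels of each part decrease and are separated. Both $R$ and $2R$ have distance $1/3$ from $\mathbb Z$. Hence nonzero levels of different parts are separated. Likewise, the square of a nonzero level of one part is separated from any product of two nonzero levels of the other part.

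(ii) Arrange the nonzero levels as $h_{(0)}>h_{(1)}>\cdots$, with corresponding basis functions $e_{(0)},e_{(1)},\dots$. For $i\le s$, let $\Phi_i=P^0_{r_0}P^1_{r_1}$, where $r_\iota$ counts the levels of $F^\iota$ among $h_{(0)},\dots,h_{(i-1)}$. This polynomial is monic of degree $i$, and $h_{(i)}=\max(h^0_{r_0},h^1_{r_1})$. By (i),

$$\Phi_i/h_{(i)}=\pm e_{(i)}+O(\delta)\quad\text{in }L^2(\nu).$$

The Gram matrix of these functions is $I+O(\delta)$. Consequently,

$$\pi=\Phi_s+\sum_{i<s}O(\delta)\,\frac{h_{(s)}}{h_{(i)}}\,\Phi_i . \tag{3.10}$$

Write $h=h_{(s)}=h^\iota_r$, let $\bar\iota=1-\iota$, and put $j=s-r$. Then $\Phi_s=P^\iota_rP^{\bar\iota}_j$. Equation (3.10) gives $\pi/h=\pm e^\iota_r+O(\delta)$ in $L^2(\nu)$. Each point of $F^\iota$ has weight $\asymp w_\iota$, so the estimate also holds pointwise:

$$\pi=\pm h\,e^\iota_r\,(1+O(\delta))\quad\text{on }F^\iota. \tag{3.11}$$

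(iii) Abbreviate $\bar h_i=h^{\bar\iota}_i$ and $\bar e_i=e^{\bar\iota}_i$. Expand $\pi=\sum_{i\le s}\alpha_iP^{\bar\iota}_i$. By (3.8) and (3.10), $\pi=(x-\iota)^r(x-\bar\iota)^j+O(\delta)$ coefficientwise. Hence $\alpha_j=\pm1+O(\delta)$, and all $\alpha_i$ are $O(1)$. On $F^{\bar\iota}$ we have $\pi=\sum_{i<M_{\bar\iota}}\gamma_i\bar e_i$, where $\gamma_i=\alpha_i\bar h_i$ and $\alpha_i=0$ for $i>s$. Thus

$$\gamma_j=\pm\bar h_j(1+O(\delta)),\qquad \gamma_i=O(\delta)\,\bar h_j\quad(i>j).$$

For $i<j$, the polynomial $P^{\bar\iota}_iP^\iota_r$ has degree less than $s$ and is orthogonal to $\pi$. The part $F^{\bar\iota}$ contributes $\pm\bar h_i(\gamma_i+O(\eta)|\gamma|)$ to this inner product, where $|\gamma|$ is the Euclidean norm. By (3.11), the part $F^\iota$ contributes $\pm h^2(1+O(\delta))$. Therefore

$$\gamma_i=\pm\frac{h^2}{\bar h_i}\,(1+O(\delta))+O(\eta)|\gamma|\qquad(i<j).$$

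Define

$$\bar h=\max\big(\bar h_j,\;h^2/\bar h_{j-1}\big), \tag{3.12}$$

where the second entry is omitted for $j=0$. The relations above give $|\gamma|\le C\bar h+C\eta|\gamma|$, so $|\gamma|=O(\bar h)$. If both entries in (3.12) are present and nonzero, they are separated by (i). Hence one coefficient $\gamma_i$, with $i\in\{j-1,j\}$, equals $\pm\bar h(1+O(\delta))$, and all others are $O(\delta\bar h)$. For this index,

$$\pi=\pm\bar h\,\bar e_i\,(1+O(\delta))\quad\text{on }F^{\bar\iota}. \tag{3.13}$$

(iv) By (3.11) and (3.13), $\pi$ has no zero on $F$, and Lemma 3.1(b) applies to both parts. This gives the bound for $\phi'$. The new masses satisfy

$$\sqrt{w'_{\bar\iota}/w'_\iota}=(\bar h/h)(1+O(\delta)),$$

and $\bar h/h$ equals $\bar h_j/h$ or $h/\bar h_{j-1}$. By (3.9), $\sqrt{w_0'/w_1'}$ is therefore the product of $(\eta^Re^\chi)^{\pm1}$, an integer power of $\eta$, and a factor $1+O(\delta+\phi)$. This defines $R'\in\mathbb Z\pm\frac13$ and $\chi'$, and it proves (3.7).

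(v) Since $\bar h=O(\delta h)$, we have $\bar h/h\asymp\eta^{|R'|}$. Here $R'>0$ if $\bar\iota=0$, and $R'<0$ if $\bar\iota=1$. All exponents to be compared are multiples of $1/6$, so constant factors do not affect the comparisons for small $\eta$. There are three cases.

If $j=0$, then $1>\bar h/h\ge\bar h_0/h^\iota_0$. So $R'$ has the sign of $R$, and $|R'|\le|R|$.

If $0<j<M_{\bar\iota}$, then (3.12) gives $\bar h/h\ge(\bar h_j/\bar h_{j-1})^{1/2}$. By (3.3) and (3.9), $R'\le(a+n_0)/2$ if $\bar\iota=0$, and $R'\ge-n_1/2\ge-K/2$ if $\bar\iota=1$.

If $j=M_{\bar\iota}$, then $\bar\iota=0$ because $s<M_1$. Now $\bar h/h=h^1_r/h^0_{M_0-1}$, so

$$R'\le E_r-R-a(M_0-1)\le\frac{5K}2-a(M_0-1)\le\frac a2 .$$

The last inequality uses $a(2M_0-1)\ge ap\ge5K$. □

**THEOREM 3.4.** *Let $p\ge1$ and $K\ge2$. For large $\kappa$, there are a matrix $H\in\mathcal C(p,\kappa)$ of order at most $p+2K$ and a vector $y_0$ for which every schedule needs at least $c\,\kappa^{\alpha}$ steps to halve the error, where*

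$$\alpha=\big(30K/p+6\log_2p+7\big)^{-1}.$$

*Proof.* We start with uniform measures on both parts, $R=1/3$, and $\chi=0$. Induction with Lemma 3.3 shows that, for every schedule and all $t\le c\delta^{-1/2}=c\eta^{-1/6}$, the measure $\nu_t$ has support $F$ and satisfies (3.6), with

$$\phi_t\le Ct\delta,\qquad |\chi_t|\le Ct^2\delta\le1 .$$

In particular, $\nu_t(x_*)\asymp w_0$ and $w_1/w_0\le C\eta^{-(a+n_0)}$ at all these times. By (3.2), the other points of $F^0$ have distance at least $c\eta^{a+n_0}$ from $x_*$. The points of $F^1$ have distance at least $1/2$ from it. So (2.3) holds with $B=C\eta^{-(a+n_0)}$.

Define $\eta$ by $\kappa=\eta^{-(a+n_0)-1/6}$, and take $g=1/\kappa$. Lemma 2.2(b) applies with

$$\ell=\lfloor c\eta^{-1/6}\rfloor=\big\lfloor c\,\kappa^{1/(6a+6n_0+1)}\big\rfloor,$$

and $6a+6n_0+1\le1/\alpha$. For large $\kappa$ the image of $F^1$ lies in $[\theta,1]$, so $H\in\mathcal C(p,\kappa)$. Its order is $1+M_0+M_1\le p+2K$. □

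### 3.4. An upper bound with two subspace dimensions

During a long run of steepest descent, the residual concentrates near at most four points at most times. A step of dimension $K$ can then remove the cluster.

**THEOREM 3.5.** *Let $K\ge p+5$, $r=\lfloor(K-p-1)/4\rfloor$, $\kappa\ge2$, and $H\in\mathcal C(p,\kappa)$. For each $y_0$ and all integers $t\ge0$, with at most $C\kappa^{2p/r}\log^2\kappa$ exceptions, $t$ steps of dimension $2$ followed by one step of dimension $K$ halve the error.*

*Proof.* If $g>\theta/2$, then $O(1)$ steps of dimension $2$ suffice by Remark 2.3. So let $g\le\theta/2$, and put $L=\log\kappa$. Consider the run with constant dimension $2$, and let $t_*$ be the first index with $\Delta_{t_*}\le\Delta_0/2$. No $t\ge t_*$ is exceptional. For the earlier times, we bound the drift of the Ritz values, locate the residual, and construct a test polynomial.

(i) For $t+1<t_*$, let $\nu_t$ now denote the measure $m_t$ of Lemma 2.1, normalized to mass one. Its mean is the zero $\xi_t\in[g,1]$ of $q_t$. Denote its variance by $d_t^2\le1$. For $t+2<t_*$,

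$$m_{t+1}=\frac{x-\varepsilon_{t+2}}{x-\varepsilon_t}\Big(1-\frac x{\xi_t}\Big)^2m_t .$$

On $\{0\}\cup[g,1]$, the first factor lies between $\varepsilon_{t+2}/\varepsilon_t$ and $(g-\varepsilon_{t+2})/(g-\varepsilon_t)$. The modulus of its logarithm is thus at most $\delta_t:=\log(\Delta_t/\Delta_{t+2})\le\log 2$, and $\sum_t\delta_t\le2\log2$. Comparing the masses by Lemma 2.1(b) gives $d_t^2\ge g^3/4$. Furthermore,

$$\nu_{t+1}=e^{O(\delta_t)}\tilde\nu,\qquad \tilde\nu:=\frac{(x-\xi_t)^2}{d_t^2}\,\nu_t. \tag{3.14}$$

Let $\tilde\xi$ and $\tilde d^{\,2}$ be the mean and variance of $\tilde\nu$. The three-term recurrence for $\nu_t$ gives

$$(x-\tilde\xi)(x-\xi_t)/d_t=d_t+v,\qquad\text{where } v\perp1,\,x\ \text{ in }L^2(\nu_t).$$

Hence $\tilde d^{\,2}=d_t^2+\int v^2d\nu_t\ge d_t^2$. The mean of the probability measure $\hat\nu=(d_t+v)^2\nu_t/\tilde d^{\,2}$ differs from $\xi_t$ by

$$\tilde d^{\,-2}\Big|\int(x-\xi_t)v^2d\nu_t\Big|\le1-d_t^2/\tilde d^{\,2}\le2\log(\tilde d/d_t).$$

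By (3.14), $d_{t+1}=\tilde d\,e^{O(\delta_t)}$ and $\xi_{t+1}=\tilde\xi+O(\delta_t)\tilde d$. For $t+3<t_*$, a second use of (3.14) gives

$$\nu_{t+2}=e^{O(\delta_t+\delta_{t+1})}\Big(\frac{x-\tilde\xi}{\tilde d}+O(\delta_t)\Big)^2\tilde\nu .$$

This measure differs from $\hat\nu$ by $O(\delta_t+\delta_{t+1})$ in total variation. With $u_t=\log(\tilde d/d_t)+\delta_t+\delta_{t+1}\ge0$, we conclude that

$$|\xi_{t+2}-\xi_t|+\big|\log(d_{t+1}/d_t)\big|\le Cu_t,\qquad \sum_{t+3<t_*}u_t\le CL. \tag{3.15}$$

The last bound follows by telescoping, since $g^3/4\le d_t^2\le1$.

(ii) Let $\beta\in(0,1)$ and $w\in\mathbb N$. Call $t$ *regular* if

$$2w\le t<t_*-2w-3\qquad\text{and}\qquad\sum_{|i-t|\le2w}u_i\le\beta .$$

By (3.15), at most $CwL/\beta$ of the indices $t<t_*$ are not regular. Fix a regular $t$, and set

$$z(x)=(x-\xi_t)^2(x-\xi_{t+1})^2-d_t^4 .$$

For $i\equiv t\pmod2$ with $t-2w\le i<t+2w$, equations (3.14) and (3.15) give

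$$\nu_{i+2}=\Big(1+\frac{z(x)+O(\beta)}{d_t^4}\Big)\nu_i .$$

Choose $C_0$ large enough. Then this nonnegative multiplier is at most $1-\beta$ on $\{z<-C_0\beta\}$ and at least $1+\beta$ on $\{z>C_0\beta\}$. We compare $\nu_t$ with the probability measure $\nu_{t-2w}$ on the first set, and with $\nu_{t+2w}$ on the second. This gives

$$\nu_t\big(\{|z|>C_0\beta\}\big)\le2(1+\beta)^{-w}. \tag{3.16}$$

(iii) Let $\psi(x)=\prod(1-x/\operatorname{Re}\zeta)$, where $\zeta$ runs through the zeros of $z$ with $\operatorname{Re}\zeta\ge\theta/2$, counted with multiplicity. Each factor has modulus at most $(2/\theta)|x-\zeta|$ for real $x$. The remaining zeros have distance at least $\theta/2$ from $[\theta,1]$. So $|\psi|\le(2/\theta)^4|z|\le C$ on $[\theta,1]$. The polynomial

$$q(x)=\psi(x)^r\prod_{0<x_j<\theta}(1-x/x_j)$$

has degree at most $4r+p<K$, and $q(0)=1$. It vanishes at the eigenvalues of $X$ in $(0,\theta)$, and $|q|\le C\kappa^p|z|^r$ on $[\theta,1]$.

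On $[\theta,1]$ we also have $(x-\varepsilon_t)\omega_t\le(2/\theta)\varepsilon_t\nu_t$, by Lemma 2.1(b). Thus (3.16) yields

$$\frac1{\varepsilon_t}\int_{x>0}(x-\varepsilon_t)q^2d\omega_t\le C\kappa^{2p}\big(\beta^{2r}+(1+\beta)^{-w}\big).$$

This is at most $1/2$ for $\beta=c\kappa^{-p/r}$ and $w=\lceil CL/\beta\rceil$, with suitable constants. By Lemma 2.1(c), a step of dimension $K$ from $y_t$ halves the error. The number of exceptions is at most $CwL/\beta\le C\kappa^{2p/r}L^2$. □

Drawing $t$ uniformly from a range twice as long as the bound on the exceptions succeeds with probability at least $1/2$. This needs no information about $H$ other than $p$, $\theta$, and $\kappa$.

*Proof of Theorem 1.1.* If $K\ge p\log_2(2p)$, then $6\log_2p+7\le7K/p$. So Theorem 3.4 gives the lower bound for large $\kappa$. For bounded $\kappa$ it follows from $N\ge1$.

If $K\ge13p$, then $r\ge(K-5p)/4\ge2K/13$, and Theorem 3.5 gives the upper bound. If $K<13p$, the bound $N\le C\kappa$ from Remark 2.3 suffices. □

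### 3.5. Estimates for the generalized eigenvalue problem

Let $\lambda_j=1/\mu_j$ be the distinct eigenvalues of $(A,M)$. Then $x_j\ge1-\lambda_1/\lambda_j$. The error $(\rho-\lambda_1)/(\lambda_2-\rho)$ of the $t$-th iterate equals $(\lambda_1/\lambda_2)\Delta_t$. We take $\theta=1/2$ and realize the examples by $A=I$, $M=H$. In these examples, the eigenvalues that come from $F^1$ are close to $4\lambda_1$, and $\lambda_2/(\lambda_2-\lambda_1)=4/(3g)$. This gives the following form of Theorem 1.1.

**THEOREM 3.6.** *Let $p\ge1$, $K\ge2$, $K\ge p\log_2(2p)$, and $\kappa\ge2$. Consider the pairs $(A,M)$ that have at most $p$ distinct eigenvalues in $(\lambda_1,2\lambda_1)$ and satisfy $\lambda_2/(\lambda_2-\lambda_1)\le\kappa$. Let the initial Rayleigh quotient lie in $(\lambda_1,\lambda_2)$.*

*(i) For each such pair and initial vector, a schedule with dimensions in $\{2,K\}$ halves $(\rho-\lambda_1)/(\lambda_2-\rho)$ within $C\kappa^{13p/K}\log^2\kappa$ steps.*

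*(ii) For some such pair and initial vector, every schedule with dimensions at most $K$ needs at least $c\,\kappa^{p/(37K)}$ steps.*

The constant in (i) depends neither on the order of the matrices nor on $\lambda_m$, so it is independent of the mesh size. The spectra used for (ii) also occur for differential operators. Indeed, any finite increasing sequence is the beginning of the Dirichlet spectrum of a Sturm–Liouville operator [13], and the iteration stays in the span of the corresponding eigenfunctions if it starts there.

## 4. Conclusion

The product of the single-step factors of [16] cannot be improved by any constant factor that is valid for all spectra, whatever restart schedule is used. For a cluster of $p$ eigenvalues and $K\ge p\log_2(2p)$, the best schedule has a worst-case cost of $\kappa^{\Theta(p/K)}$ steps. Varying the dimension can therefore give a large gain over every constant dimension. With bounded storage and restarts from a single Ritz vector, it cannot remove the polynomial dependence on the gap.

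As in the sharpness statement of [16], our examples use particular initial vectors close to the wanted eigenvector. They make no claim about random initial vectors. The constants $37$ and $13$ are not optimized. For $K<p\log_2(2p)$, Theorem 3.4 remains valid, but we have no matching upper bound.
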